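# Sharp Fading Thresholds for Learning Equilibrium Play under Arbitrarily Strong Interference

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study selfish power control by $N$ users on $K$ parallel Gaussian interference channels, with i.i.d. fading that the transmitters do not observe. The convergence guarantee of Lin and Lok for this game requires weak interference in every fading state. We show that conditions on the fading can replace this requirement, and we find two sharp thresholds.

First, suppose that under equal power spreading every link exceeds an explicit SINR level $\Lambda_0(q)$, by a fixed margin, with probability at least $q>1/4$ on every subchannel. Then the Nash equilibrium is unique, whatever happens in the other states. A distributed rule using one feedback bit per subchannel and slot learns it to relative error $\varepsilon$ in $O(\varepsilon^{-2}\log(NK/\varepsilon))$ slots.

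Second, let the direct gains be independent of the cross gains. A law for the direct gains yields a unique equilibrium in every network if and only if an index of that law is at most $1/3$. The same rule converges when the index is below $1/3$.

At $q=1/4$ with any SINR level, and for every law of index above $1/3$, some networks have several equilibria and approximating one is PPAD-hard.

## I. Introduction

In the power control game on parallel Gaussian interference channels, each user divides a budget among subchannels and treats interference as noise [2]. For static channels, the standard uniqueness and convergence conditions ask that a matrix of normalized cross gains have small spectral radius, or that a related matrix be positive definite [3]–[5].

Lin and Lok [1] posed the stochastic version, in which users maximize expected rates without knowing the fading law. Their algorithm SDLA-I takes projected gradient steps using a local measurement: the fraction $f$ of the received energy that is useful signal. Its analysis assumes a weak interference condition in almost every fading state, and their experiments suggest that deeper fading harms learning.

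Later theories of learning under noise assume variational stability [6] or a contractive proximal best response [7]. Best responses are also known to contract in several other games with budgets [8]. For fading channels, a common receiver gives a potential game with a unique equilibrium [9]. Two users with unknown frequency-flat gains have a unique symmetric equilibrium [10]. Games in which the powers may depend on channel observations are studied in [11]. We know of no result for general networks that derives uniqueness from the fading without restricting the cross gains.

This paper gives such results. A user's marginal rate comes mostly from the states in which its SINR is high, and in those states the other users matter little. We measure this effect by the elasticity $\mathbb E[f(1-f)]/\mathbb E[f]$ and prove the following.

1. If the elasticity is uniformly below $1/3$ on a box containing all Nash equilibria (NE), then the NE is unique. Users learn it by allocating power in proportion to their recent feedback (Theorem 1).
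2. This condition holds if, under equal spreading, each link has a high enough SINR more than one quarter of the time on each subchannel (Theorem 2).
3. It holds for all cross gains and noise levels if the direct gains are independent of the cross gains and widely enough spread (Theorem 3). Uplinks with uniformly placed mobiles in $\nu$ dimensions and singular path loss of exponent above $3\nu$ are an example.
4. The constants $1/3$, $1/4$ and $3\nu$ are sharp in the worst case over networks with arbitrary cross gains. Beyond them, uniqueness fails and approximating an NE is PPAD-hard (Theorem 4 and Corollaries 1 and 2).

These results cover games that are not monotone, are not variationally stable, and lack the block P-property of [5]. They do not contain the condition of [1], which allows subchannels that are always noisy, and we make no claim about SDLA-I itself.

Several of our tools are borrowed. The update resembles Cover's portfolio algorithm [12], proportional response [13] and Erev–Roth reinforcement [14]. Discarding early samples is suggested in [1]. Contraction in Hilbert's metric goes back to Birkhoff [15], and logarithmic contraction is familiar in power control [16], [17]. Noise also produces uniqueness in global games [18], there through private signals. Our reduction starts from threshold games [19], [20].

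Section II sets up the game, and Section III gives the algorithm and its convergence. Section IV derives the two fading conditions, and Section V shows that they are sharp. Section VI gives examples, and Section VII concludes. Proofs are in the appendices.

## II. System Model and Problem Formulation

### A. System Model

There are $N$ users and $K$ subchannels. On subchannel $k$, user $j$ transmits with power $p_j^k$, its receiver has noise variance $\sigma_j^k>0$, and $g_{ji}^k\ge0$ is the power gain from transmitter $i$ to receiver $j$. The vector of gains is i.i.d. across slots, with an arbitrary joint law within a slot. We assume throughout that
$$\mathbb P(g_{jj}^k>0)>0,\qquad \mathbb E\ln(1+g_{jj}^k)<\infty .$$
The SINR and the useful fraction of the received energy are
$$\gamma_j^k(p)=\frac{g_{jj}^kp_j^k}{\sigma_j^k+\sum_{i\ne j}g_{ji}^kp_i^k},\qquad f_j^k(p)=\frac{\gamma_j^k(p)}{1+\gamma_j^k(p)} .$$
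We write $\bar f_j^k=\mathbb E f_j^k$ and $\bar f_j=(\bar f_j^k)_k$.

### B. Game Theoretical Formulation

In the game $\mathcal G$, user $j$ maximizes $\bar R_j(p)=\sum_k\mathbb E\ln(1+\gamma_j^k(p))$ over
$$\Phi_j=\Big\{p_j:\ 0\le p_j^k\le\bar p_j^k,\ \sum_kp_j^k\le P_j\Big\}.$$
Budgets and masks are positive and finite, and $P_j<\sum_k\bar p_j^k$.

**Definition 1.** A feasible profile is an *$\varepsilon$-NE* if no user can raise its expected rate by more than $\varepsilon$ by deviating alone. An NE is a $0$-NE.

Each $\bar R_j$ is continuous, and is strictly increasing and strictly concave in $p_j$. Hence best responses are unique and an NE exists [21]. The marginal rate is
$$s_j^k(p)=\mathbb E\,\frac{g_{jj}^k}{\sigma_j^k+\sum_ig_{ji}^kp_i^k}.$$
It equals $\bar f_j^k/p_j^k$ when $p_j^k>0$, and may be infinite when $p_j^k=0$. A vector $p_j\in\Phi_j$ is a best response if and only if
$$\sum_kp_j^k=P_j,\qquad s_j^k\le s_j^l\ \text{ whenever }p_j^k<\bar p_j^k\text{ and }p_j^l>0.\tag{1}$$

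**Definition 2.** Let $0\le L_j^k\le U_j^k\le\bar p_j^k$, and let $\mathcal B$ be the box of strictly positive vectors $p$ with $L\le p\le U$. The game has *elasticity at most $\alpha$ on $\mathcal B$* if every NE lies in $\mathcal B$ and
$$\mathbb E\big[f_j^k(1-f_j^k)\big]\le\alpha\,\mathbb E f_j^k\qquad\text{for all }j,k\text{ and all }p\in\mathcal B.\tag{2}$$

Condition (2) says that $\partial\ln\bar f_j^k/\partial\ln p_j^k\le\alpha$.

## III. Stochastic Algorithm for Learning NE

### A. Proportional Learning Algorithm

In this section, $\mathcal G$ has elasticity at most $\alpha$ on $\mathcal B$. For $w\in(0,\infty)^K$, define
$$\Pi_j(w)^k=\max\big\{L_j^k,\ \min\{U_j^k,\ w^k/\lambda\}\big\},$$
where $\lambda>0$ makes the coordinates sum to $P_j$.

**Proposition 1.** The map $\Pi_j$ is well defined, and every NE $p^*$ satisfies $p_j^*=\Pi_j(\bar f_j(p^*))$ for all $j$.

*Proof.* See Appendix A.

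The proportional learning algorithm (PLA) replaces $\bar f_j$ by recent feedback. It has parameters $\theta\in(0,1)$ and $b\ge1$, and we put $b_n=b+2\ln n$.

> **Algorithm 1: PLA**
>
> **Step 1: Initialization.** Set $n=1$.
>
> **Step 2: Computation.** Each user $j$ computes
> $$w_j^k(n)=b_n+\sum_{\theta n\le m<n}\hat f_j^k(m),\qquad p_j(n)=\Pi_j(w_j(n)).$$
> **Step 3: Feedback.** User $j$ transmits with $p_j(n)$, and its receiver returns an estimate $\hat f_j^k(n)$ of each $f_j^k$. Increase $n$ by one and return to Step 2.

### B. Convergence of PLA

For positive vectors, Hilbert's projective distance is
$$h(w,w')=\max_k\ln\frac{w^k}{w'^k}-\min_k\ln\frac{w^k}{w'^k}.$$
For $p,p'\in\mathcal B$ that exhaust all budgets, put $d(p,p')=\max_jh(p_j,p_j')$. Since $p_j$ and $p_j'$ have equal sums,
$$|\ln(p_j^k/p_j'^k)|\le d(p,p')\quad\text{for all }j,k.\tag{3}$$

**Lemma 1.** For positive $w,w'$, and for $p,p'$ as above:

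(i) $h(\Pi_j(w),\Pi_j(w'))\le h(w,w')$.

(ii) $h(\bar f_j(p),\bar f_j(p'))\le3\alpha\,d(p,p')$ and $|\ln(\bar f_j^k(p)/\bar f_j^k(p'))|\le2\alpha\,d(p,p')$.

*Proof.* See Appendix B.

**Theorem 1.** Let $\mathcal G$ have elasticity at most $\alpha<1/3$ on $\mathcal B$. Then it has a unique NE $p^*$.

Assume further that $\hat f_j^k(n)\in[0,1]$ has conditional mean $\bar f_j^k(p(n))$ given the earlier slots. Put $\mu=\min_{j,k}\bar f_j^k(p^*)$, and take any $r\in(0,1/2]$ with $3\alpha<\theta^r$. Then:

(i) With probability at least $1-7NKe^{-b}$,
$$d(p(n),p^*)\le C\Big(\frac{b_n}{\mu n}\Big)^r\quad\text{for all }n\ge1,$$
where $C$ depends only on $\alpha,\theta,r$.

(ii) For every $b\ge1$, almost surely $d(p(n),p^*)=O((\ln n/n)^r)$.

*Proof.* See Appendix C.

**Remark 1.** An admissible $r$ exists for every $\theta$, so convergence needs no tuning of $\theta$ or $b$. Any $\theta>9\alpha^2$ allows $r=1/2$.

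**Remark 2.** One bit of feedback per subchannel and slot suffices: the receiver sends $1$ with probability $f_j^k$.

## IV. Fading Conditions for Learning NE

### A. Links That Are Good Part of the Time

Let $e$ be the equal-spreading profile, with $e_j^k=e_j=P_j/K$. For $1/4<q\le1$, put
$$\Lambda_0(q)=\frac1q\Big(1+\frac3{2q-\sqrt q}\Big).\tag{4}$$

**Theorem 2.** Let $q\in(1/4,1]$ and $\Lambda>\Lambda_0(q)$. Assume that $\bar p_j^k\ge e_j$ and
$$\mathbb P\big(\gamma_j^k(e)\ge\Lambda\big)\ge q\quad\text{for all }j,k.\tag{5}$$
Put $\phi=1-1/(q(q\Lambda-1))$. Then $\mathcal G$ has elasticity at most
$$\alpha=1-\frac{2\phi\sqrt q}{1+\sqrt q}<\frac13$$
on the box with $L_j^k=q\phi e_j$ and $U_j^k=\min\{\bar p_j^k,\Lambda e_j/(q\Lambda-1)\}$. In particular, the NE $p^*$ is unique.

For $\delta\in(0,1)$, run PLA with $\theta=3\alpha$, $b=\ln(7NK/\delta)$ and feedback as in Theorem 1. With probability at least $1-\delta$,
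$$\max_{j,k}\Big|\ln\frac{p_j^k(n)}{p_j^{*k}}\Big|\le C(q,\Lambda)\sqrt{\frac{\ln(7NKn^2/\delta)}n}\quad\text{for all }n\ge1 .$$

*Proof.* See Appendix D.

**Remark 3.** Condition (5) leaves the gains in the remaining states unrestricted. It requires no independence among links, and different links need not be good at the same time. Each receiver can test its own part of (5) from SINR measurements.

### B. Widely Spread Direct Gains

We next ask which fading laws make conditions on the interference unnecessary. For a random variable $X>0$ with $\mathbb E\ln(1+X)<\infty$, define
$$F(y)=\mathbb E\frac{yX}{1+yX},\qquad \alpha_X(y)=\frac{yF'(y)}{F(y)},\qquad \alpha^*(X)=\sup_{y>0}\alpha_X(y).$$
We call $\alpha^*(X)$ the *index* of the law.

Let $\mathcal C(X)$ be the class of games in which each direct gain factors as $g_{jj}^k=X_j^kH_j^k$ with $H_j^k>0$. Here $X_j^k$ has the law of $X$ and is independent of $(H_j^k,(g_{ji}^k)_{i\ne j})$. The numbers $N$ and $K$, the cross gains, the noise levels, the budgets and the masks are otherwise arbitrary.

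**Theorem 3.** Every game in $\mathcal C(X)$ has a unique NE if and only if $\alpha^*(X)\le1/3$. If $\alpha^*(X)<1/3$, then Theorem 1 applies to every such game with $\alpha=\alpha^*(X)$, $L=0$ and $U=\bar p$. The positive statements also hold when links have different laws, with the largest index in place of $\alpha^*(X)$.

**Corollary 1.** Let $Z$ be uniform on a bounded region of positive volume in $\mathbb R^\nu$ that is star-shaped about the origin, and let $X=|Z|^{-\beta}$ with $\beta>0$. Then $\alpha^*(X)\le\nu/\beta$. Moreover, $\alpha^*(X)\le1/3$ if and only if $\beta\ge3\nu$.

*Proof.* See Appendix E for both statements.

**Remark 4.** Consider an uplink with fixed receivers. In each slot, let every mobile be placed independently and uniformly in a cell that is star-shaped about its receiver, and let small-scale fading be independent of the positions. The NE is then unique for every layout if $\beta\ge3$ on a line, or $\beta\ge6$ in the plane.

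**Remark 5.** An index of at most $1/3$ forces $\mathbb EX=\infty$. Bounded gains and Rayleigh fading therefore need some condition on the network, such as (5).

## V. Sharpness of the Thresholds

**Theorem 4.** Fix a law with $\alpha^*(X)>1/3$. There are constants $K$ and $\varepsilon>0$, depending on the law, and a family of $K$-subchannel games in $\mathcal C(X)$ such that:

(i) some games in the family have several NE;

(ii) finding an $\varepsilon$-NE in the family is PPAD-hard.

In these games, the direct gains have the law of $X$ and the cross gains are deterministic. The interference graph has bounded degree. Cross gains, noise levels, budgets and masks come from a fixed finite set of rationals.

**Corollary 2.** For every $\Lambda>0$, conclusions (i) and (ii) hold for a family with two-valued rational direct gains that satisfies $\bar p_j^k\ge e_j$ and (5) with $q=1/4$.

*Proof.* See Appendix F for both statements.

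The channels in Corollary 2 are easy to simulate. A learning rule that reached an $\varepsilon$-NE on them with polynomially many slots and polynomial computation would therefore solve PPAD in randomized polynomial time.

## VI. Numerical Examples

The following values come from evaluating (4). We do not claim that they are the smallest sufficient SINR levels.

| $q$ | $1$ | $3/4$ | $1/2$ | $1/\mathrm e$ | $0.3$ |
|---|---|---|---|---|---|
| $\Lambda_0(q)$ | 4 | 7.64 | 22.5 | 65.8 | 195 |
| in dB | 6.0 | 8.8 | 13.5 | 18.2 | 22.9 |

Thus a median SINR of 14 dB under equal spreading, on every link and subchannel, suffices for any fading law and any network size.

*Slotted ALOHA.* Take static gains and masks that allow equal spreading. Suppose that each receiver hears at most $D$ other transmitters, and that transmitters are active independently with positive probability at most $1/(D+1)$. A user's own silent slots multiply its rate and both sides of (2) by a constant, so we may condition on its being active. It then avoids collisions with probability at least $1/\mathrm e$. Hence an SNR of 66 on each subchannel under equal spreading gives uniqueness and convergence of PLA, however strong the collisions are.

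*A game outside the monotone theory.* Take $K=2N$, budgets $K$, masks $2$, and direct gains with the law of $X$. Assign subchannels $2i-1$ and $2i$ to user $i$. On this pair, user $i$ has noise $1$ and no interference. Every other user has noise $1/2$ there and hears only user $i$, with gain $1/2$. The all-ones profile $p^*$ is an NE.

Put $\eta=\alpha_X(1)/(1-\alpha_X(1))$. Let $z_j$ equal $(1,-1)$ on user $j$'s pair and $-\frac\eta4(1,-1)$ on every other pair. Then $z_j^Ts_j(p^*)=0$, and differentiation gives
$$z_j^Ts_j(p^*+tz)=2t\,\mathbb E\frac{X^2}{(1+X)^2}\Big(\frac{(N-1)\eta^2}{16}-1\Big)+o(t).$$
For large $N$ and small $t>0$, this is positive for every $j$. So monotonicity with any user weights, variational stability and the block P-property all fail arbitrarily close to $p^*$. Yet Theorem 2 applies whenever $\mathbb P(X\ge23)\ge1/2$, and Theorem 3 applies whenever $\alpha^*(X)<1/3$.

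## VII. Conclusion

Weak interference in every fading state is not needed for learning in the game of [1]. It suffices that every link be good on every subchannel more than a quarter of the time, or that the direct gains be independent of the cross gains and have index below $1/3$. Both thresholds separate provable learning from worst-case PPAD-hardness. The best SINR level for a given $q$, learning at index exactly $1/3$, and the behavior of SDLA-I under these conditions remain open.

## Appendix A: Proof of Proposition 1

Each coordinate in the definition of $\Pi_j(w)$ is positive, continuous and nonincreasing in $\lambda$. Their sum equals $\sum_kU_j^k$ for small $\lambda$ and tends to $\sum_kL_j^k$ as $\lambda\to\infty$.

An NE lies in $\mathcal B$, so $\sum_kL_j^k\le P_j\le\sum_kU_j^k$. If the first inequality is tight, then all $L_j^k$ are positive and the lower limit is attained. Thus a suitable $\lambda$ exists, and monotonicity makes the resulting vector unique.

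At an NE, put $\lambda=\min_ls_j^l$. By (1), for each $k$ either $s_j^k=\lambda$, or $s_j^k>\lambda$ and $p_j^{*k}=\bar p_j^k=U_j^k$. In both cases, clipping $\bar f_j^k/\lambda=p_j^{*k}s_j^k/\lambda$ returns $p_j^{*k}$. ∎

## Appendix B: Proof of Lemma 1

(i) Let $\lambda,\lambda'$ be the two normalizers, and put
$$v^k=\ln\frac{w^k/\lambda}{w'^k/\lambda'},\qquad u^k=\ln\frac{\Pi_j(w)^k}{\Pi_j(w')^k}.$$
Clipping is nondecreasing and 1-Lipschitz on the logarithmic scale, so $u^k$ lies between $0$ and $v^k$. If $u\ne0$, then $u$ has entries of both signs, because the two outputs have equal sums. Hence $\max u\le\max v$ and $\min u\ge\min v$.

(ii) Put $d=d(p,p')$, $u=\ln(p/p')$ coordinatewise, $M_j=\max_ku_j^k$ and $m_j=\min_ku_j^k$. Then $m_j\le0\le M_j$ and $M_j-m_j\le d$. The path $p'\exp(tu)$, $0\le t\le1$, stays in $\mathcal B$.

Fix $j,k$ and write $f=f_j^k$. Let $f_i$ be transmitter $i$'s share of the energy at this receiver, so that $\sum_{i\ne j}f_i\le1-f$. Along the path,
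$$\frac{df}{dt}=f(1-f)u_j^k-f\sum_{i\ne j}f_iu_i^k .$$
By (3), this lies between $f(1-f)(m_j-d)$ and $f(1-f)(M_j+d)$. The derivative is bounded, so we may differentiate under the expectation. Using (2) and integrating gives
$$\alpha(m_j-d)\le\ln\frac{\bar f_j^k(p)}{\bar f_j^k(p')}\le\alpha(M_j+d).$$
This interval does not depend on $k$, has length at most $3\alpha d$, and lies in $[-2\alpha d,2\alpha d]$. ∎

## Appendix C: Proof of Theorem 1

Put $\kappa=3\alpha$. By Proposition 1 and Lemma 1, any two NE satisfy $d\le\kappa d$, so they coincide.

Write $d_n=d(p(n),p^*)$, $x_n=b_n/(\mu n)$ and $W_n=\{m:\theta n\le m<n\}$. Let $D_n=\max_{m\in W_n}d_m$, with $D_n=0$ if $W_n$ is empty. All constants below depend only on $\alpha,\theta,r$. We use three elementary facts.

- For $m\in W_n$, we have $x_m\le x_n/\theta$.
- If $W_n$ is nonempty, then $|W_n|=\lfloor(1-\theta)n\rfloor\ge(1-\theta)n/2$.
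- If $W_n$ is empty, then $x_n>(1-\theta)/\mu$.

*Step 1: Concentration.* Fix $j$ and $n$, and put
$$S^k=\sum_{m\in W_n}\hat f_j^k(m),\qquad\bar S^k=\sum_{m\in W_n}\bar f_j^k(p(m)).$$
A variable $Y\in[0,1]$ satisfies $\mathbb E\exp(tY)\le\exp((t+t^2)\mathbb EY)$ for $|t|\le1$. Applying this conditionally gives
$$\mathbb E\exp\big(t(S^k-\bar S^k)-t^2\bar S^k\big)\le1.$$
By Markov's inequality, for each fixed $t\in(0,1]$,
$$|S^k-\bar S^k|\le t\bar S^k+b_n/t\tag{6}$$
fails with probability at most $2e^{-b}n^{-2}$. We use $t=1/2$ and $t=\min\{1/2,\sqrt{x_n}\}$. The total failure probability over all $j,k,n$ is at most $4NKe^{-b}\pi^2/6<7NKe^{-b}$. Assume from now on that no failure occurs.

*Step 2: A coarse bound.* Let $W_n$ be nonempty, and put $f_*^k=\bar f_j^k(p^*)$. By Lemma 1(ii), for $m\in W_n$ the vector $(\bar f_j^k(p(m))/f_*^k)_k$ has smallest entry at least $e^{-2\alpha D_n}$. Its largest entry is at most $e^{\kappa D_n}$ times its smallest. Summing over $m$, we find $A\ge|W_n|e^{-2\alpha D_n}$ such that
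$$A\le\bar S^k/f_*^k\le Ae^{\kappa D_n}\quad\text{for all }k.\tag{7}$$
With $t=1/2$, (6) gives $\bar S^k/4\le w_j^k(n)\le\frac32\bar S^k+3b_n$. Proposition 1 and Lemma 1(i) then yield
$$e^{h(p_j(n),p_j^*)}\le\frac{\frac32Ae^{\kappa D_n}+3b_n/\mu}{A/4}\le e^{\kappa D_n}\Big(6+\frac{24x_n}{1-\theta}\Big).$$
If $W_n$ is empty, then $w_j(n)$ is constant and $d_n\le\ln(1/\mu)\le\ln(x_n/(1-\theta))$. In both cases,
$$d_n\le\kappa D_n+C_1(1+x_n^r).\tag{8}$$
Since $\kappa\theta^{-r}<1$, induction on $n$ gives $d_n\le C_2(1+x_n^r)$ with $C_2=C_1/(1-\kappa\theta^{-r})$.

*Step 3: The rate.* Suppose $x_n\le\min\{1/4,1-\theta\}$. Then $W_n$ is nonempty and $D_n\le2C_2\theta^{-r}$. So (7) gives $\bar S^k\ge c\mu n$ for a constant $c>0$. With $t=\sqrt{x_n}$, (6) yields
$$|w_j^k(n)/\bar S^k-1|\le(1+2/c)\sqrt{x_n}.$$
Choose a constant $\bar x\in(0,\min\{1/4,1-\theta\}]$ such that the right side is at most $1/2$ whenever $x_n\le\bar x$. For such $n$, (7) and Lemma 1(i) give
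$$d_n\le\kappa D_n+3(1+2/c)\sqrt{x_n}.$$
For $x_n>\bar x$, use (8) and $1\le\bar x^{-r}x_n^r$. As $r\le1/2$, we obtain for every $n$
$$d_n\le\kappa D_n+C_3x_n^r.\tag{9}$$
A second induction gives $d_n\le C_3x_n^r/(1-\kappa\theta^{-r})$, which is (i).

For (ii), the Borel–Cantelli lemma shows that almost surely (6) fails for only finitely many $n$. Each $d_n$ is finite. Hence Steps 2 and 3 remain valid once $C_1$ and $C_3$ are enlarged, depending on the sample path, so that (8) and (9) cover those indices. ∎

## Appendix D: Proof of Theorem 2

The inequality $\Lambda>\Lambda_0(q)$ gives $q\Lambda>1$ and $\phi>(1+\sqrt q)/(3\sqrt q)$. Hence $0<\alpha<1/3$ and $q\phi>1/4$. Put $M_0=\Lambda/(q\Lambda-1)>1$, and note that $M_0/\Lambda=q(1-\phi)$.

Let $E_j^k$ be the event in (5). If $p\le Me$ with $M\ge1$, then on $E_j^k$,
$$\sigma_j^k+\sum_{i\ne j}g_{ji}^kp_i^k\le Mg_{jj}^ke_j/\Lambda.\tag{10}$$
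Consequently,
$$\frac q{p_j^k+Me_j/\Lambda}\le s_j^k(p)\le\frac1{p_j^k}.\tag{11}$$

*Every NE lies in the box.* Let $p$ be an NE, and let $M=\max_{j,k}p_j^k/e_j\ge1$ be attained at $(j,k)$. If $M>1$, some $l$ has $p_j^l<e_j\le\bar p_j^l$, and (1) gives $s_j^l\le s_j^k$. By (11), $q/(1+M/\Lambda)\le1/M$, that is, $M\le M_0$. Thus $p\le M_0e$ in all cases.

Now take any $(j,k)$ with $p_j^k<e_j$. Some $l$ has $p_j^l>e_j$, so $s_j^k\le s_j^l<1/e_j$. Then (11), with $M=M_0$, gives $p_j^k\ge(q-M_0/\Lambda)e_j=q\phi e_j$.

*The elasticity bound.* Let $p$ lie in the box, and write $f=f_j^k(p)$. By (10), on $E_j^k$ we have
$$f\ge\frac{q\phi}{q\phi+M_0/\Lambda}=\phi .$$
Put $c=1-\alpha=2\phi\sqrt q/(1+\sqrt q)\le\phi$. We always have $f^2-cf\ge-c^2/4$. On $E_j^k$ we have $f^2-cf\ge\phi(\phi-c)\ge0$. Therefore
$$\mathbb E[f^2-cf]\ge q\phi(\phi-c)-(1-q)c^2/4=0,$$
which is (2).

Finally, $\mu\ge q\phi>1/4$ and $3\alpha<\sqrt{3\alpha}$. Theorem 1 with $r=1/2$, together with (3), gives the rate. ∎

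## Appendix E: Proofs of Theorem 3 and Corollary 1

*Theorem 3.* Necessity follows from Theorem 4(i). For sufficiency, let $\alpha^*=\alpha^*(X)\le1/3$. Integrating $\alpha_X\le1/3$ gives
$$F(y)\ge F(1)y^{1/3}\quad\text{for }y\le1.\tag{12}$$
Since $F(y)\le y\,\mathbb EX$, we have $\mathbb EX=\infty$. By independence, $s_j^k=\infty$ at $p_j^k=0$. So (1) forces every NE to be strictly positive.

For positive $p$, put
$$Y(p)=\frac{H_j^kp_j^k}{\sigma_j^k+\sum_{i\ne j}g_{ji}^kp_i^k}.$$
Conditioning on $Y$ gives $\bar f_j^k=\mathbb EF(Y)$ and
$$\mathbb E[f_j^k(1-f_j^k)]=\mathbb E[YF'(Y)]\le\alpha^*\bar f_j^k .$$
So the game has elasticity at most $\alpha^*$ with $L=0$ and $U=\bar p$. This settles the case $\alpha^*<1/3$.

Now let $\alpha^*=1/3$. The function $\alpha_X$ is real analytic on $(0,\infty)$ and tends to $0$ at infinity, so it does not equal $1/3$ on any interval. Thus $F(cy)<c^{1/3}F(y)$ for all $c>1$ and $y>0$.

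Suppose $p\ne p'$ are NE, and use the notation of Appendix B. Pointwise,
$$e^{m_j-d}\le Y(p)/Y(p')\le e^{M_j+d}.$$
Hence $\ln(\bar f_j^k(p)/\bar f_j^k(p'))$ lies strictly between $(m_j-d)/3$ and $(M_j+d)/3$. Proposition 1 and Lemma 1(i) give $d<d$, a contradiction.

Each estimate concerns a single link, so the laws may differ among links. ∎

*Corollary 1.* Because the region is star-shaped, $\mathbb P(|Z|<cx)\le c^\nu\,\mathbb P(|Z|<x)$ for $c\ge1$. From
$$F(y)=\int_0^1\mathbb P\Big(yX>\frac u{1-u}\Big)\,du$$
we get $F(cy)\le c^{\nu/\beta}F(y)$, and so $\alpha^*\le\nu/\beta$.

If $\beta<3\nu$, choose $a$ with $1/3<a<\min\{1,\nu/\beta\}$. Then $\mathbb EX^a<\infty$ and $F(y)\le y^a\,\mathbb EX^a$. This is incompatible with (12) as $y\to0$, so $\alpha^*>1/3$. ∎

## Appendix F: Proofs of Theorem 4 and Corollary 2

A $\delta$-equilibrium of the *threshold game* [19] on a directed graph is a vector $z\in[0,1]^V$ such that, for every vertex $v$,
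$$\sum_{u\to v}z_u>\tfrac12+\delta\ \Rightarrow\ z_v\le\delta,\qquad \sum_{u\to v}z_u<\tfrac12-\delta\ \Rightarrow\ z_v\ge1-\delta .$$
Finding one is PPAD-hard for every constant $\delta<1/6$, even when all in-degrees and out-degrees are at most two [20]. We use $\delta=1/10$.

*Step 1: Best responses.* Choose a rational $y_0$ with $\alpha:=\alpha_X(y_0)>1/3$. Replacing $X$ by $y_0X$ amounts to rescaling all noise levels and cross gains, so assume $y_0=1$. Put $\eta=\alpha/(1-\alpha)>1/2$. Fix $K\ge3$ and a rational $c\in(0,1)$ with
$$2c\eta(1-1/K)>1.\tag{13}$$

Every user has budget $K$. If its noise plus interference is $I=(I^k)_k$, its marginal rates are $s(p^k,I^k)$, where $s(p,I)=\mathbb E[X/(I+Xp)]$. For $p>0$, this equals $F(p/I)/p$ and is strictly decreasing in both arguments. Write $\mathrm{BR}(I)$ for the best response.

We claim that $\mathrm{BR}^k$ is nonincreasing in $I^k$ and nondecreasing in each $I^l$ with $l\ne k$. Suppose that $I'^k\le I^k$ and $I'^l\ge I^l$ for all $l\ne k$, but the responses satisfy $p'^k<p^k$. Then $p'^l>p^l$ for some $l$, and (1) gives the contradiction
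$$s(p'^k,I'^k)\le s(p'^l,I'^l)<s(p^l,I^l)\le s(p^k,I^k)<s(p'^k,I'^k).$$

Call a user *ordinary* if all its masks equal $2$. At $(1,1)$, the partial derivatives of $\ln s$ are $-(1-\alpha)$ and $-\alpha$. For an ordinary user, the implicit function theorem therefore gives
$$\mathrm{BR}^k(\mathbf1+y)=1-\eta\Big(y^k-\frac1K\sum_ly^l\Big)+o(|y|).\tag{14}$$
Combining (13), (14) and monotonicity gives two facts about ordinary users, for either sign $\omega=\pm1$.

**(a)** There are $\rho>1$ and $x_0\in(0,1)$ such that the following holds for $0<x\le x_0$. If $\omega(I^k-1)\le-cx$ and $\omega(I^l-1)\ge cx$ for all $l\ne k$, then $\omega(\mathrm{BR}^k-1)\ge\rho x$.

**(b)** For each $y>0$ there is $\psi(y)>0$ with the following property. If $\omega(I^1-1)\ge y$ and $I^l=1$ for $l\ge2$, then $\omega(\mathrm{BR}^1-1)\le-\psi(y)$ and $\omega(\mathrm{BR}^l-1)\ge\psi(y)$ for $l\ge2$.

By continuity, we can also fix a rational $\Delta\in(0,1)$ with
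$$s(1+\Delta,\,1-cx_0)\ge s\big(1-\Delta/(K-1),\,1\big).\tag{15}$$

*Step 2: The network.* A user *listens* to user $i$ on subchannel $k$ if its cross gain from $i$ is $c$ and its noise is $1-c$ there. In that case $I^k=1+c(p_i^k-1)$. Unspecified cross gains are $0$, and unspecified noise levels are $1$. For each vertex $v$, create the following users.

- An output user $O_v$ has mask $1+\Delta$ on subchannel 1 and mask $1$ elsewhere. Put $\tilde z_v=(p_{O_v}^1-1)/\Delta$.
- An ordinary user $A_v$ has cross gain $1/4$ on subchannel 1 from each $O_u$ with $u\to v$. Its noise there is $1-\mathrm{indeg}(v)/4-\Delta/8>0$. It therefore sees
$$I^1=1+\frac\Delta4\Big(\sum_{u\to v}\tilde z_u-\frac12\Big).$$
- An ordinary user $B_v$ listens to $A_v$ on subchannel 1.
- Layer $0$ consists of the labels $T_0(1,+)=B_v$ and $T_0(1,-)=A_v$, together with $T_0(k,+)=A_v$ and $T_0(k,-)=B_v$ for $k\ge2$.
- Each layer $i=1,\dots,\ell$ consists of $2K$ new ordinary users $T_i(k,\omega)$. User $T_i(k,\omega)$ listens to $T_{i-1}(k,-\omega)$ on subchannel $k$, and to $T_{i-1}(l,\omega)$ on each subchannel $l\ne k$.

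Finally, $O_v$ listens to $T_\ell(1,+)$ on subchannel 1.

To fix the depth, put
$$y_1=\psi(\Delta/80),\qquad y_2=\psi(cy_1/2),\qquad x_1=\tfrac12\min\{y_1,y_2,x_0\},$$
and choose $\ell$ with $((1+\rho)/2)^\ell x_1\ge x_0$. All these constants depend only on the law. The network thus has linear size, bounded degree and finitely many rational parameter values.

*Step 3: Decoding.* Suppose that every power is within
$$\varepsilon_1=\min\{\Delta/40,\ x_1,\ (\rho-1)x_1/2\}$$
of the corresponding coordinate of the user's best response. Every best response of $O_v$ has first coordinate in $[1,1+\Delta]$. So $z_v=\max\{\tilde z_v,0\}$ lies in $[0,1]$ and is within $1/40$ of $\tilde z_v$.

Suppose $\tau(\sum_{u\to v}z_u-\frac12)>1/10$ for a sign $\tau$. Then $A_v$ sees $\tau(I^1-1)\ge\Delta/80$. Say that layer $i$ has *amplitude* $x$ if
$$\tau\omega\big(p^k_{T_i(k,\omega)}-1\big)\ge x\quad\text{for all }k,\omega .$$
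Applying (b) to $A_v$ with sign $\tau$, and then to $B_v$ with sign $-\tau$, shows that layer $0$ has amplitude $x_1$.

If a layer has amplitude $x\in[x_1,x_0]$, then (a), with sign $\tau\omega$, gives the next layer amplitude $\rho x-\varepsilon_1\ge(1+\rho)x/2$. Capping the amplitude at $x_0$ at each step, we find that layer $\ell$ has amplitude $x_0$.

If $\tau=+1$, then $O_v$ sees $I^1>1$, and by (1) its best response is $\mathbf1$. If $\tau=-1$, it sees $I^1\le1-cx_0$, and by (1) and (15) its best response has first coordinate $1+\Delta$. Hence $z_v\le1/40$ in the first case and $z_v\ge39/40$ in the second. So $z$ is a $1/10$-equilibrium of the threshold game.

*Step 4: Conclusion.* There are only two mask types, and all vectors $I$ lie in a fixed compact subset of $(0,\infty)^K$. A user's gain from switching to its best response is continuous in $(p,I)$ and vanishes only when $p=\mathrm{BR}(I)$. By compactness, there is $\varepsilon>0$, independent of the graph, such that every $\varepsilon$-NE satisfies the hypothesis of Step 3. This proves (ii).

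For (i), take the directed cycle on two vertices. Fix $\tilde z_1\in\{0,1\}$ and compute exact best responses in order around the cycle. The argument of Step 3 gives $\tilde z_2=1-\tilde z_1$, and then returns the chosen value of $\tilde z_1$. The two choices give two distinct NE. ∎

*Corollary 2.* Choose a rational $a\in(0,1)$ with $a/(1-a)\ge\Lambda$. Let $X=a/(1-a)$ with probability $1/4$, and $X=a/(3-a)$ otherwise. Then $X/(1+X)$ equals $a$ or $a/3$, so it has mean $a/2$ and second moment $a^2/3$. Hence
$$\alpha_X(1)=1-2a/3>1/3 .$$
Use the construction above with $y_0=1$. All masks are at least $e_j=1$. Under equal spreading, every $I^k$ is at most $1$, so every SINR is at least $\Lambda$ with probability at least $1/4$. ∎
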